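# Memory Limits of Noisy State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear time-invariant network of $N$ noisy neurons with bounded activity remembers $O(\sqrt N)$ past inputs. We determine what becomes of this limit under input-dependent transitions, depth and nonlinear decoding. Let layer $j$ of a state-space model have energy $E_j$, in units of the noise variance. The longest delay at which such a model can reliably reproduce a random bit stream is $\Theta(\sum_j\sqrt{E_j})$, with asymptotic constant between $\sqrt{(\log2)/2}$ and $\sqrt{2\log2}$. Thus $D$ layers of width $N$ remember $\Theta(D\sqrt N)$ bits, although counting states would allow order $DN$. The proof rests on a sharp sum rule: the canonical decay times of any affine recurrence add up to at most its energy. For nonlinear layers with Lipschitz constants $1+\delta_j\le2$, the optimal delay is $\Theta(\sum_j(\sqrt{E_j}+\delta_jE_j))$. We also find the largest linear memory capacity of a linear reservoir of energy $E$. It is $\sqrt{E/2}$, up to an additive error of one.

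## I. Introduction

Many current sequence models keep their memory in a recurrence that is affine in the state. Structured state-space models [1], their selective variants [2] and linear attention with the delta rule [3] all have this form, and obtain nonlinearity from gating and stacking. Similar recurrences describe analog reservoirs and cortical working memory, where every update is noisy and activity is bounded. We ask how much such a network can remember.

For one linear time-invariant layer, the order of magnitude is known. Without noise, $N$ neurons can hold $N$ inputs [4]. Ganguli, Huh and Sompolinsky [5] showed, using Fisher information, that noise and a finite dynamic range reduce this to $O(\sqrt N)$. The limit can be avoided by letting the dynamic range grow with $N$ [6]. It can also be avoided with strongly nonlinear neurons that correct errors, as in Toyoizumi's network with lifetime $N/\log N$ [7].

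State-space models lie between these cases, and to our knowledge it has been open which side they fall on. The argument of [5] needs the inputs to superpose linearly. In a gated layer they do not, and even the covariance of the accumulated noise carries information about them. A stack can also decode and re-encode between layers. Existing copying bounds count the bits in the state [8, 9], and so allow memory proportional to its size. Closest in aim is the work of Chung, Choi and Kim [10]. They prove that an affine recurrence which preserves its symbolic states cannot correct errors in the directions separating them. This identifies an obstruction, but does not determine the capacity.

We consider layers of the form
$$
x_t=F_t(h_{t-1}),\qquad h_t=x_t+\xi_t,\qquad \xi_t\sim\mathcal N(0,I), \tag{1}
$$
where the current input and the lower layers select the map $F_t$. The *energy* of the layer is a bound on $\mathbb E\|x_t\|^2$. Our main result concerns affine layers with energies $E_1,\dots,E_D$. At large energy and small error, the longest achievable delay $L$ satisfies
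$$
\sqrt{\frac{\log 2}{2}}-o(1)\ \le\ \frac{L}{\sum_j\sqrt{E_j}}\ \le\ \sqrt{2\log 2}+o(1). \tag{2}
$$
The upper bound places no restriction on widths, transition matrices, gates or readouts. The lower bound uses a time-invariant network.

Section II explains the scaling with an example. In Sec. III we sharpen the square-root law for linear reservoirs to an additive constant. In Sec. IV we prove the sum rule and bound the information that one layer retains. Section V combines these bounds across layers, proves (2), and determines how much expansion a nonlinear recurrence needs to do better. All logarithms are natural.

## II. A delay line with repeaters

Feed a bit stream $u_t\in\{\pm1\}$ into a shift register of length $\ell$:
$$
x_t(1)=au_t,\qquad x_t(i+1)=h_{t-1}(i).
$$
The last cell holds $au_{t-\ell+1}$ plus Gaussian noise of variance $\ell$, so its sign is wrong with probability at most $e^{-a^2/2\ell}$. The energy is at most $\ell(a^2+\ell)$. Each of the $\ell$ stored bits needs energy of order $\ell$ to survive, which gives a total of order $\ell^2$.

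Now stack $D$ registers, and feed each with the sign of the last cell of the one below. With $a^2=2\ell\log(D/\varepsilon)$, the stack has delay $D(\ell-1)$ and error at most $\varepsilon$. Its energy per layer is at most $\ell^2(1+2\log(D/\varepsilon))$.

Depth helps because noise is removed once per layer. We will see that coding removes the logarithm, and that no choice of gates improves the resulting order.

## III. Capacity of linear reservoirs

We begin with a bound on how energy can be divided among uncorrelated readouts.

**Lemma III.1 (Energy of uncorrelated readouts).** *Let $Q\succeq0$, and let $q_1,\dots,q_r$ be nonzero vectors that are orthogonal with respect to $\Sigma=Q+I$. Then*
$$
\sum_i\frac{q_i^\top Qq_i}{\|q_i\|^2}\le\operatorname{Tr}Q .
$$

*Proof.* The vectors $e_i=\Sigma^{1/2}q_i/\|\Sigma^{1/2}q_i\|$ are orthonormal. By Cauchy–Schwarz,
$$
\frac{q_i^\top\Sigma q_i}{\|q_i\|^2}=\frac1{e_i^\top\Sigma^{-1}e_i}\le e_i^\top\Sigma e_i .
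$$
Subtract one from each side and sum over $i$. ∎

Consider the stationary reservoir $x_t=Ah_{t-1}+bu_t$, where $A$ has spectral radius below one. In this section the inputs are i.i.d. real variables with mean zero and variance one. Let $\Pi_h$ and $\Pi_x$ be the $L^2$ projections onto the spans of the coordinates of $h_t$ and $x_t$. Let $\Pi_u$ project onto the closed span of all inputs. Jaeger's memory capacity [4] is
$$
\mathrm{MC}=\sum_{k\ge0}\|\Pi_hu_{t-k}\|_{L^2}^2=\operatorname{Tr}(\Pi_u\Pi_h\Pi_u)=\sum_i\gamma_i .
$$
Here the $\gamma_i$ are the nonzero eigenvalues of $\Pi_u\Pi_h\Pi_u$. They are the predictable fractions of the variance in whitened readout directions. We take this trace description from Polloreno [11]; see also [12, 13].

**Proposition III.2 (Optimal linear memory).** *Among linear reservoirs of any dimension with energy at most $E$,*
$$
\sqrt{E/2}-1\ \le\ \sup\mathrm{MC}\ \le\ \sqrt{E/2}.
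$$

*Proof.* Choose orthonormal readouts $w_i^\top h_t$ such that the variables $\psi_i=\gamma_i^{-1/2}\Pi_u(w_i^\top h_t)$ are orthonormal. Put $Q=\operatorname{Cov}(x_t)$ and $P_i=w_i^\top Qw_i/\|w_i\|^2$. Lemma III.1 gives $\sum_iP_i\le E$.

The variable $w_i^\top x_t$ has covariance $\sqrt{\gamma_i}$ with $\psi_i$, and its variance is $P_i/(1+P_i)$. Hence $P_i>0$, and $\Gamma=\Pi_u\Pi_x\Pi_u$ satisfies $\langle\psi_i,\Gamma\psi_i\rangle\ge\gamma_i(1+1/P_i)$. Therefore
$$
\operatorname{Tr}\Gamma^2\ge\sum_i\gamma_i^2(1+2/P_i).
$$

The coordinates of $x_t$ lie in the orthogonal sum of $\operatorname{span}(h_{t-1})$ and $\mathbb Ru_t$. By stationarity, this larger space has predictable fractions $1,\gamma_1,\gamma_2,\dots$. Enlarging the space increases $\Gamma$ in the semidefinite order, so $\operatorname{Tr}\Gamma^2\le1+\sum_i\gamma_i^2$. It follows that $\sum_i\gamma_i^2/P_i\le1/2$, and
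$$
\Big(\sum_i\gamma_i\Big)^2\le\Big(\sum_iP_i\Big)\Big(\sum_i\gamma_i^2/P_i\Big)\le E/2 .
$$

For the lower bound we may assume $E\ge2$. Let $n=\lfloor\sqrt{2E}\rfloor$ and $P_i=n-i$ for $1\le i<n$. Use the chain
$$
x_t(1)=\sqrt{P_1}\,u_t,\qquad x_t(i+1)=\sqrt{\frac{P_{i+1}}{P_i+1}}\;h_{t-1}(i).
$$
Its energy is $n(n-1)/2\le E$. The squared correlation of $h_t(i)$ with $u_{t-i+1}$ is $\prod_{k\le i}P_k/(P_k+1)=1-i/n$. Thus $\mathrm{MC}\ge(n-1)/2\ge\sqrt{E/2}-1$. ∎

## IV. Retention in a single layer

In this section the maps $F_2,\dots,F_T$ in (1) are deterministic, but may vary with time. The initial vector $x_1$ is square-integrable and independent of the noises $\xi_1,\dots,\xi_T$. We bound what $h_T$ retains about $x_1$.

### A. Affine recurrences

Let $F_t(h)=A_th+b_t$, and write
$$
Q_t=\operatorname{Cov}(x_t),\qquad \Sigma_t=Q_t+I,\qquad \bar E=\frac1T\sum_{t=1}^T\operatorname{Tr}Q_t .
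$$
Let $S=\operatorname{Cov}(\mathbb E[h_T\mid x_1])$, and let $\gamma_1,\dots,\gamma_r$ be the nonzero eigenvalues of $\Sigma_T^{-1/2}S\Sigma_T^{-1/2}$. These are the squared canonical correlations of $x_1$ and $h_T$. They are smaller than one because $\Sigma_T-S\succeq I$.

**Theorem IV.1 (Sum rule for decay times).** *Every affine recurrence satisfies*
$$
\sum_{i=1}^r\frac1{\gamma_i^{-1/T}-1}\le\bar E. \tag{3}
$$
*Every finite list of numbers in $(0,1)$ occurs with equality.*

For slow decay, the $i$th summand is approximately $T/\log(1/\gamma_i)$, the decay time of the $i$th squared correlation.

*Proof.* Choose vectors $w_i$ that are orthonormal with respect to $\Sigma_T$ and satisfy $Sw_i=\gamma_i\Sigma_Tw_i$. Pull them back in time by setting $p_i(T)=w_i$ and $p_i(t-1)=A_t^\top p_i(t)$. Define
$$
V_t=\big[p_i(t)^\top\Sigma_t\,p_k(t)\big]_{i,k}\quad(1\le t\le T),\qquad V_0=\operatorname{diag}(\gamma_i).
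$$
Then $V_T=I$, and
$$
V_{t-1}=\big[p_i(t)^\top Q_t\,p_k(t)\big]_{i,k}. \tag{4}
$$
For $t\ge2$, this follows from $Q_t=A_t\Sigma_{t-1}A_t^\top$. For $t=1$, it follows from $S=(A_T\cdots A_2)Q_1(A_T\cdots A_2)^\top$. In particular, $V_t\succeq V_{t-1}\succ0$.

The intermediate matrices need not be diagonal, so we follow their Cholesky pivots,
$$
d_i(t)=\min\{c^\top V_tc:\ c_i=1,\ c_k=0\text{ for }k>i\}.
$$
These satisfy $d_i(0)=\gamma_i$ and $d_i(T)=1$.

Fix $t\ge1$. Apply Gram–Schmidt, without normalization, to $p_1(t),\dots,p_r(t)$ in the inner product of $\Sigma_t$. This produces nonzero orthogonal vectors $q_i$ with $q_i^\top\Sigma_tq_i=d_i(t)$. Using the coefficients of $q_i$ in (4) gives
$$
d_i(t-1)\le q_i^\top Q_tq_i=d_i(t)-\|q_i\|^2 .
$$
Thus $a_i(t)=\log(d_i(t)/d_i(t-1))$ is positive, and Lemma III.1 yields
$$
\sum_i\frac1{e^{a_i(t)}-1}\le\sum_i\frac{q_i^\top Q_tq_i}{\|q_i\|^2}\le\operatorname{Tr}Q_t .
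$$
The function $a\mapsto1/(e^a-1)$ is convex on $(0,\infty)$, and $\sum_ta_i(t)=\log(1/\gamma_i)$. Averaging over $t$ and applying Jensen's inequality proves (3).

For equality, take independent scalar recurrences with $x_1\sim\mathcal N(0,P_i)$ and multiplier $\sqrt{P_i/(P_i+1)}$. Their energies stay equal to $P_i$, and $\gamma_i=(P_i/(P_i+1))^T$. ∎

**Corollary IV.2 (Sharp retention bound).** *For affine recurrences,*
$$
I(x_1;h_T)\le\kappa_T\bar E,\qquad 
\kappa_T:=\sup_{0<\gamma<1}\frac{\gamma^{-1/T}-1}{2}\,\log\frac1{1-\gamma}.
$$
*The constant is optimal for each $T$. Moreover, $\kappa_T\le1/(2T)$ and $T\kappa_T\to c_*:=(\log2)^2/2$.*

*Proof.* Given $x_1$, the vector $h_T$ is Gaussian with covariance $\Sigma_T-S$. The Gaussian maximum-entropy bound gives $I(x_1;h_T)\le-\frac12\sum_i\log(1-\gamma_i)$. Now apply (3). The scalar Gaussian examples show that the constant is optimal.

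The bound on $\kappa_T$ follows from $\gamma^{-1/T}-1\le(1-\gamma)/(T\gamma)$ and $-\log(1-\gamma)\le\gamma/(1-\gamma)$.

For $T\ge2$, the functions $-T(\gamma^{-1/T}-1)\log(1-\gamma)$ extend continuously to $[0,1]$. They decrease to $\log\gamma\,\log(1-\gamma)$, uniformly by Dini's theorem. With $\gamma=1/(1+e^z)$, this limit is $\phi(z)\phi(-z)$, where $\phi(z)=\log(1+e^z)$. The function $\phi$ is log-concave, being the integral of the log-concave logistic function. The maximum is therefore $\phi(0)^2=(\log2)^2$. ∎

For long storage times, the most efficient directions are thus half signal and half noise at the moment of recall.

### B. Lipschitz recurrences

The nonlinear case uses a known coupling. It appears in the Harnack inequalities of Arnaudon, Thalmaier and Wang [14], and its discrete counterpart is privacy amplification by iteration [15]. We include the short proof.

**Lemma IV.3 (Retention under bounded expansion).** *If each $F_t$ is $(1+\delta)$-Lipschitz, with $\delta\ge0$, then*
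$$
I(x_1;h_T)\le\Big(\frac1{2T}+\delta\Big)\mathbb E\|x_1\|^2 .
$$

*Proof.* Let $\mu_x$ be the law of $h_T$ when $x_1=x$. Put
$$
\lambda=(1+\delta)^{-1},\qquad Z=\sum_{t=1}^T\lambda^{2(t-1)},\qquad \beta_t=\|x\|\lambda^{t-1}/Z .
$$
Run one trajectory from $x$ with noises $\xi_t$. Run another from $0$ with noises $\xi_t+d_t$, where $d_t$ moves the second trajectory toward the first by $\beta_t$, or all the way if they are closer.

The distance $\Delta_t$ between the two vectors $x_t$ satisfies $\Delta_{t+1}\le\lambda^{-1}(\Delta_t-\beta_t)_+$. By induction, $\lambda^{t-1}\Delta_t\le\sum_{s\ge t}\lambda^{s-1}\beta_s$. Hence $\Delta_T\le\beta_T$, and the final states coincide.

Each $d_t$ is determined by the earlier shifted noises. Data processing and the chain rule give
$$
D_{\mathrm{KL}}(\mu_x\|\mu_0)\le\tfrac12\sum_t\beta_t^2=\frac{\|x\|^2}{2Z}.
$$
Finally, $I(x_1;h_T)\le\mathbb E\,D_{\mathrm{KL}}(\mu_{x_1}\|\mu_0)$, and $1/Z=1-\lambda^2+\lambda^{2T}/Z\le2\delta+1/T$. ∎

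## V. Memory of a stack

**Definition V.1 (Stacks and recall).** The inputs $u_1,u_2,\dots$ are independent uniform signs. A *stack* consists of $D$ layers of arbitrary finite dimensions, started from fixed states:
$$
x^j_t=F^j_t(h^j_{t-1}),\qquad h_t^j=x_t^j+\xi_t^j .
$$
The noises are standard Gaussian, independent of each other and of the inputs. The map $F_t^j$ may depend measurably on $(t,u_t,h_t^1,\dots,h_t^{j-1})$.

Layer $j$ is one of two types:

- *Affine:* all its maps are affine, with no bound on their norms. We then set $\delta_j=0$.
- *Lipschitz:* all its maps are $(1+\delta_j)$-Lipschitz, with $\delta_j\ge0$.

The layer has energy $E_j>0$ if $\mathbb E\|x_t^j\|^2\le E_j$ for all large $t$. Write $\mathbf h_t=(h_t^1,\dots,h_t^D)$. The stack *recalls at delay $L$ with error $\varepsilon$* if, for all large $t$, some function of $(t,u_t,\mathbf h_t)$ equals $u_{t-L}$ with probability at least $1-\varepsilon$. Put
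$$
R=\sum_j\sqrt{E_j},\qquad G=\sum_j\delta_jE_j .
$$

The definition allows residual connections, normalization and arbitrary feedforward maps between layers. A short convolution with a noisy buffer counts as another affine layer. Recurrent networks with orthogonal weights and ReLU or tanh activations are Lipschitz layers with $\delta_j=0$.

### A. Upper bounds

The gates of an upper layer can reveal old inputs, so we cannot simply condition on all gates at once. We instead reveal the layers at staggered times, and charge each only for what it carries across its own interval.

**Theorem V.2 (Information about the remote past).** *Let $1\le T<n$, and suppose the energy bounds hold on $[n-T,n]$. Put $M=u_{1:n-T}$ and $U=u_{n-T+1:n}$. Then*
$$
I(M;\mathbf h_n\mid U)\le\frac{R^2}{2T}+G. \tag{5}
$$
*If all layers are affine and $\min_jT\sqrt{E_j}/R\to\infty$, the right side can be replaced by $(c_*+o(1))R^2/T$, uniformly in $D$.*

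*Proof.* Choose integers $n-T=t_0\le t_1\le\dots\le t_D=n$, and let
$$
\mathcal G_j=\sigma\big(U,\ h_t^i:\ i\le j,\ t_i\le t\le n\big).
$$
Every map $F_t^j$ with $t_{j-1}<t\le n$ is determined by $\mathcal G_{j-1}$. The noises of layer $j$ after time $t_j$ are independent of $(M,\mathcal G_{j-1},h^j_{t_j})$. Its later states therefore add no information about $M$ once $\mathcal G_{j-1}$ and $h^j_{t_j}$ are known. Since $\mathcal G_D$ determines $\mathbf h_n$, the chain rule gives
$$
I(M;\mathbf h_n\mid U)\le\sum_jI(M;h^j_{t_j}\mid\mathcal G_{j-1}).
$$

Given $\mathcal G_{j-1}$, the state $h^j_{t_j}$ is obtained from $x^j_{t_{j-1}}$ by fixed maps and $T_j=t_j-t_{j-1}+1$ noise injections. These noises are independent of $(M,\mathcal G_{j-1},x^j_{t_{j-1}})$, because lower layers never read layer $j$. Thus
$$
I(M;h^j_{t_j}\mid\mathcal G_{j-1})\le I(x^j_{t_{j-1}};h^j_{t_j}\mid\mathcal G_{j-1}).
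$$
Apply Corollary IV.2 or Lemma IV.3 conditionally. Both bounds are linear in the conditional second moments, so we may average them. The $j$th term is at most $\kappa_{T_j}E_j$ for an affine layer, and at most $E_j/(2T_j)+\delta_jE_j$ for either type.

Let $\tau_j=T\sqrt{E_j}/R$, and take $t_j-t_{j-1}=\lfloor\tau_j\rfloor$ for $j<D$. Then $T_j\ge\tau_j$ for every $j$, and $\sum_jE_j/\tau_j=R^2/T$. Both claims follow. ∎

**Corollary V.3 (State tracking).** *Under the same hypotheses, with $G=0$, any guess of the parity $u_1\cdots u_n$ from $(U,\mathbf h_n)$ is correct with probability at most $\frac12+R/(2\sqrt T)$.*

*Proof.* Given $U$, the parity is a uniform bit determined by $M$. Apply (5) and Pinsker's inequality. ∎

This is a quantitative counterpart to the obstruction of [10], valid at every depth and for every readout.

Write $H_\varepsilon=\log2+\varepsilon\log\varepsilon+(1-\varepsilon)\log(1-\varepsilon)$.

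**Theorem V.4 (Limit on recall).** *If a stack recalls at delay $L$ with error $\varepsilon<1/2$, then*
$$
L\le1+\sqrt{\frac2{H_\varepsilon}}\,R+\frac{G}{H_\varepsilon}. \tag{6}
$$
*For affine stacks with fixed $\varepsilon$ and $\min_jE_j\to\infty$,*
$$
L\le(2+o(1))\sqrt{c_*/H_\varepsilon}\;R. \tag{7}
$$

*Proof.* Take $n$ large and $T<L$. The $L-T$ bits $u_{n-L+1},\dots,u_{n-T}$ are all recalled after time $n$. Their guesses are functions of $\mathbf h_n$ and of later inputs and noises. Independence of the bits and Fano's inequality give
$$
(L-T)H_\varepsilon\le I(M;\mathbf h_n)\le I(M;\mathbf h_n\mid U).
$$
This also holds trivially when $T\ge L$. Apply Theorem V.2 with $T=\lceil R/\sqrt{2H_\varepsilon}\rceil$ for (6), and with $T=\lceil R\sqrt{c_*/H_\varepsilon}\rceil$ for (7). ∎

As $\varepsilon\to0$, (7) becomes the upper bound in (2).

### B. Matching constructions

Corollary IV.2 favors a signal-to-noise ratio of one at recall. A real coordinate then carries half a bit, so we use two coordinates per input. Fix $s>1$. For a length $\ell$, define $\rho\in(0,1)$ and $P$ by
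$$
\rho^{2\ell}=\frac s{1+s},\qquad P=\frac{\rho^2}{1-\rho^2}\le\frac{\ell}{\log(1+1/s)} .
$$
A *link* driven by $\tilde v_t\in\mathbb R^2$ is the chain of $\ell$ two-dimensional cells
$$
x_t(1)=\sqrt P\,\tilde v_t,\qquad x_t(i+1)=\rho\,h_{t-1}(i).
$$

**Lemma V.5 (One coded link).** *Fix $s>1$, an integer $k\ge1$ and $\varepsilon>0$. There are $K$, $\beta>0$ and $f:\{\pm1\}^K\to\mathbb R^2$ such that the following holds for all large $\ell$.*

*Put $v_t=f(u_{t-K+1:t})$. Suppose $(u,\tilde v)$ is independent of the link's noise, and $\mathbb E\|\tilde v_t-v_{t-\Delta}\|^2\le\beta$ for all large $t$. Then the link has energy at most $2\ell P$. For all large $t$, a fixed function of $h_t$ recovers the $k$ consecutive inputs ending at time $t-\Delta-\ell+K+k$, all correctly, with probability at least $1-\varepsilon$.*

*Proof.* Take $K$ and $f$ from Lemma A.1, with error $\varepsilon/(2k)$. Since $\mathbb E\|v_t\|^2<2$, a small $\beta$ ensures $\mathbb E\|\tilde v_t\|^2\le2$. The identity $\rho^2(P+1)=P$ then gives $\mathbb E\|x_t(i)\|^2\le2P$ for every $i$.

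After division by $\rho^{i-1}\sqrt P$, cell $i$ holds $\tilde v_{t-i+1}$ plus Gaussian noise of variance $\rho^{-2i}-1$ per coordinate. These noises are independent across cells. In the last $2K+k$ cells, their variances tend to $1/s$ as $\ell\to\infty$.

Compare these cells with the corresponding observations in Lemma A.1, jointly with the inputs. Conditionally on $(u,\tilde v)$, both are Gaussian vectors of a fixed dimension. The total variation distance between the two joint laws is therefore at most $o(1)+C\sqrt\beta$, where $C$ depends only on $K$, $k$ and $s$. Make this at most $\varepsilon/2$, and apply the decoder of Lemma A.1 to each of the $k$ bits. ∎

**Theorem V.6 (Achievable delay).** *Fix $D$ and $\varepsilon>0$. As $\min_jE_j\to\infty$, there are affine stacks that recall with error $\varepsilon$ at a delay*
$$
L\ge(1-o(1))\sqrt{(\log2)/2}\;R .
$$
*They have no explicit dependence on time, and all their maps $F_t^j$ are $1$-Lipschitz. Their transition matrices are constant, apart from a block of bounded size in the first layer.*

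*Proof.* Fix $s>1$ and $\eta\in(0,1)$. Give layer $j$ a link of length
$$
\ell_j=\Big\lfloor\sqrt{(1-\eta)E_j\log(1+1/s)/2}\Big\rfloor ,
$$
so that $2\ell_jP_j\le(1-\eta)E_j$.

Choose the codes from the top down. For layer $D$, apply Lemma V.5 with $k=1$ and error $\varepsilon$, obtaining $K_D,\beta_D,f_D$. For $j<D$, apply it with $k=K_{j+1}$ and error $\beta_{j+1}/(4\max\|f_{j+1}\|^2)$. Drive link $j+1$ by applying $f_{j+1}$ to the bits decoded from link $j$. If link $j$ satisfies the hypothesis of the lemma, then so does link $j+1$. None of these codes depends on the energies.

It remains to drive the first link, which sees only the current input. Put $K=K_1$ and $a=E_1^{1/3}$, and let $e_{\pm1}$ be the basis vectors of $\mathbb R^2$. Add to the first layer blocks of dimensions $2,4,\dots,2^K$, updated by
$$
x_t^{(1)}=a\,e_{u_t},\qquad x_t^{(i+1)}=h_{t-1}^{(i)}\otimes e_{u_t}.
$$
Then $h_t^{(K)}$ is $a$ times the indicator vector of the last $K$ inputs, plus noise of mean square at most $2^{K+1}$. Set
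$$
\tilde v_t=a^{-1}\sum_{w\in\{\pm1\}^K}f_1(w)\,h_{t-1}^{(K)}(w).
$$
This is linear in the state, and it differs from $v_{t-1}$ by $O(1/a)$ in $L^2$. The added energy is $O(E_1^{2/3})$, which is eventually at most $\eta E_1$.

The map from the last block into the link has norm $O(\sqrt{P_1}/a)=o(1)$. Each block or cell feeds at most one other, so all transition maps are eventually $1$-Lipschitz.

The total delay is $\sum_j\ell_j-O(1)$. Let the energies grow, and then let $s\downarrow1$ and $\eta\downarrow0$. ∎

**Corollary V.7 (Depth and width).** *Consider $D$ affine layers of $N$ neurons, each with mean-square activity at most one before noise of fixed variance $\sigma^2$ is added. For fixed $D$ and $\varepsilon\in(0,1/4]$, and all large $N$, the optimal delay is $\Theta(D\sqrt N/\sigma)$, with absolute implied constants.*

*Proof.* Rescaling gives $E_j=N/\sigma^2$, so Theorem V.4 applies.

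The construction of Theorem V.6 has $O(\sqrt{E_j})$ coordinates per layer, and their second moments are eventually constant. Spread a coordinate of mean square $p$ isometrically and evenly over $\lfloor p\sigma^2\rfloor+1$ neurons, and read it back with the transpose map. This preserves the dynamics and meets the activity bound. It uses $(1+o(1))\sigma^2E_j$ neurons. ∎

We finish by determining the effect of expansion.

**Theorem V.8 (Optimal delay for Lipschitz layers).** *Fix $D$ and $\varepsilon\in(0,1/4]$. If $\min_jE_j$ is large enough, then for all $\delta_1,\dots,\delta_D\in[0,1]$ the optimal delay among stacks of Lipschitz layers is*
$$
\Theta\Big(\sum_j\big(\sqrt{E_j}+\delta_jE_j\big)\Big),
$$
*with absolute implied constants.*

*Proof.* The upper bound is (6). If $G\le R$, Theorem V.6 gives the lower bound.

Otherwise, let $J=\{j:\delta_jE_j\ge\sqrt{E_j}/2\}$. Then $\sum_{j\in J}\delta_jE_j\ge G-R/2\ge G/2$. Use Lemma A.2 with error $\varepsilon/D$ in each layer of $J$, feeding each with the output of the previous one. The delays add, so their sum is $\Omega(G)$. ∎

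A single layer therefore obeys the square-root law exactly when $\delta=O(E^{-1/2})$. Memory proportional to the energy requires a Lipschitz constant bounded away from one. By Theorem V.4, it also requires a recurrence that is not affine.

## VI. Conclusion

The square-root limit on noisy memory holds layer by layer for all affine recurrences, including those with arbitrary input-dependent transitions. It also holds for all nonexpansive recurrences. The contributions of the layers add. At a fixed noise level, an affine stack with memory proportional to its total number of neurons must therefore have depth proportional to that number.

The sum rule and the single-layer affine retention constant are exact, and linear memory capacity is determined to within one. For streaming recall, a factor of two remains between the constants in (2). The coded constructions are asymptotic at fixed depth and use unrestricted maps between layers, and the expansive construction uses a clock. Finally, the upper bounds depend on additive state noise. They do not apply to deterministic rounding, which can itself correct errors.

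## Appendix A: Coding lemmas

The first lemma is a Gaussian version of the sliding-block coding theorem of Gray and Ornstein [16]. We derive it from Shannon's theorem [17, Ch. 9]: on a real Gaussian channel with noise variance $1/s$, every rate below $\frac12\log(1+ps)$ is achievable with vanishing maximal error, using codewords that each have average power at most $p$.

**Lemma A.1 (A time-invariant code).** *For $s>1$ and $\varepsilon>0$, there are $K$ and $f:\{\pm1\}^K\to\mathbb R^2$ such that $v_t=f(u_{t-K+1:t})$ satisfies $\mathbb E\|v_t\|^2<2$. Moreover, a fixed rule recovers $u_t$ with error at most $\varepsilon$ from $Y_{t-K:t+K}$. Here $Y_t=v_t+s^{-1/2}Z_t$, and the $Z_t$ are independent standard Gaussian vectors.*

*Proof.* We may index the inputs by all integers. Choose $p\in(1/s,1)$. For some $B$, there is a code from $\{\pm1\}^B$ to $(\mathbb R^2)^B$ with maximal error at most $\varepsilon/2$ and squared codeword norms at most $2pB$.

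Call $t$ a *marker* if the last $k$ inputs all equal $+1$. This has probability $\alpha=2^{-k}$. Put $W=B4^k$, and define $v_t$ as follows.

- At a marker, send $(\alpha^{-1/4},0)$.
- Otherwise, if there is no marker in $[t-W,t-1]$, send zero.
- Otherwise, let $\tau$ be the latest such marker, and divide the times after $\tau$ into blocks of length $B$. Encode the inputs in the block containing $t$, and send the entry of the codeword at the position of $t$.

Since $B$ divides $W$, a codeword can be cut short only by a marker. Averaging over a long interval gives
$$
\mathbb E\|v_t\|^2\le2p+\alpha(2B+\alpha^{-1/2}),
$$
which is less than $2$ for large $k$.

The decoder declares a marker wherever the first coordinate of $Y$ exceeds $\alpha^{-1/4}/2$. It then locates and decodes the block containing $t$. Apart from a block decoding error, it can fail in three ways.

1. There is no marker in $[t-W,t-1]$. This has probability at most $(1-\alpha)^{\lfloor W/k\rfloor}$.
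2. There is a marker in $[t,t+B]$. This has probability at most $(B+1)\alpha$.
3. Some time in $[t-W,t+B]$ is misclassified. Non-marker symbols have norm at most $\sqrt{2B}$. For large $k$, this event therefore has probability at most $(W+B+1)\exp(-s\alpha^{-1/2}/32)$.

All three probabilities tend to zero as $k\to\infty$. Delay the encoder by $B$ steps to make it causal, and take $K=W+k+2B$. ∎

The second lemma uses Kirszbraun's theorem [18]: a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.

**Lemma A.2 (Storage with weak expansion).** *Fix $\varepsilon>0$ and let $0<\delta\le1$. If $\delta E$ is large enough, there is a time-dependent $(1+\delta)$-Lipschitz layer of energy $E$ that reproduces every fixed bit stream at delay $L=\lfloor\delta E/2100\rfloor$, with error at most $\varepsilon$ per bit.*

*Proof.* Put $B=\lceil\log L\rceil$, $n=8B$ and $r^2=10n/\delta$. By Hoeffding's inequality, a Hamming ball of radius $n/4$ occupies at most a fraction $e^{-n/8}$ of the cube. Greedy packing and rescaling therefore give $2^B$ codewords in $\mathbb R^n$, with norms $4r$ and mutual distances at least $4r$.

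Map the ball of radius $r$ around each codeword to its center. This map is $2$-Lipschitz, and we extend it to a $2$-Lipschitz map $g$ on $\mathbb R^n$. A *register* applies $h\mapsto(1-\delta)h+\delta g(h)$ and then projects onto the ball of radius $5r$ about the origin. Its update is $(1+\delta)$-Lipschitz.

Suppose a codeword is written into a register. Until the state leaves its ball, the error obeys $e_{t+1}=(1-\delta)e_t+\xi_{t+1}$. This Gaussian process has variance at most $1/\delta$ per coordinate. The probability of leaving within $L$ steps is thus at most
$$
L\Pr(\chi_n^2>10n)\le Le^{-n}\le L^{-7}.
$$

Collect each block of $B$ inputs in a buffer of $B$ coordinates. Write each bit as $\pm a$, where $a=8r\sqrt B$, and hold it by clipping to $[-2a,2a]$. The probability that some entry drifts by more than $a/2$ during the block is at most $2B^2e^{-a^2/(8B)}$, which tends to zero.

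The cubes of half-side $a/2$ around different buffer patterns are at distance at least $a\ge8r$. The map sending each cube to its codeword is therefore $1$-Lipschitz. Extend it, and compose it with projection onto the ball of radius $5r$.

Use $\lceil L/B\rceil+1$ registers cyclically. At the start of each block, overwrite the oldest register with the encoded buffer, and reset the buffer to hold only the new bit. The parts of this update act on disjoint sets of coordinates, so the whole update is $(1+\delta)$-Lipschitz.

Each bit is in a register $L$ steps after its arrival, and nearest-codeword decoding recovers it with error $o(1)$. The energy is at most
$$
25r^2(L/B+2)+4a^2B=(2000+o(1))L/\delta\le E .
$$
All estimates are uniform in $\delta$. ∎
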